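# Asymptotically optimal uncertainty sets from order statistics when samples are few

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang & Gupta (2023) introduced the order statistic uncertainty set and found numerically that it performs well when the sample is small and correlations are low. We ask which uncertainty set is best in that regime. There are $n$ bounded coefficients with unknown marginals, each observed $N$ times, with $N$ fixed and $n\to\infty$. The risk level $\delta$ tends to zero. We construct a polytope, a slightly enlarged union of order statistic sets, that is valid whenever the average pairwise dependence is at most a given $\alpha\ge 1/n$. We compare sets on independent coefficients whose marginals are drawn from an arbitrary population. If $\alpha/\delta\to0$, no valid data-driven set improves on the polytope by more than $o(n)$ in any bounded convex program whose variables are matched to the coefficients at random. For marginals with a common finite support, every valid set that treats the coefficients symmetrically contains the polytope, up to $o(n)$ in $\ell_1$ distance. If $\alpha/\delta\to\infty$, no valid set improves asymptotically on the interval set. Finally, for covering the future scenario, a single order statistic set with one extra observation asymptotically matches even rules that know the population.

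**Keywords:** Uncertainty modelling; Robust optimization; Order statistics; Small samples; Empirical Bayes

## 1. Introduction

A robust optimization model protects a decision against every scenario in an uncertainty set. In large applications this set must often be built from very little data per coefficient. A retailer may stock thousands of products and have only a few observations of each.

Zhang & Gupta (2023) proposed a set that constrains the order statistics of the coefficients. They reduced its worst case to an assignment problem and asked when it outperforms other sets. Their experiments point to small samples and low correlation. In this paper we identify the asymptotically least conservative set in that regime, among all sets that can be built from the data.

### 1.1. The robust optimization model

Let $J=\{1,\dots,n\}$, and let $\mathbf Z\in[0,1]^n$ be the vector of scaled uncertain coefficients, with mean $\boldsymbol\mu$. The protection function of a set $\mathcal U$ is $\beta(\mathbf x,\mathcal U)=\max_{\mathbf z\in\mathcal U}\mathbf x'\mathbf z$. Taking the convex hull does not change it, so uncertainty sets are taken to be nonempty, compact and convex.

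A *program* consists of a nonempty compact convex set $X\subseteq[-1,1]^n$ and a continuous convex function $f$ on $X$. When a permutation $\sigma$ matches its variables to the coefficients, its robust value is

$$v_\sigma(\mathcal U)=\min_{\mathbf x\in X}\Big\{f(\mathbf x)+\max_{\mathbf z\in\mathcal U}\sum_{j\in J}x_{\sigma(j)}z_j\Big\}.\tag{1}$$

This covers an uncertain objective. It also covers an uncertain constraint: if $X$ includes a target for the objective, then (1) is the smallest right-hand side at which the target can be met robustly.

The data are $N\ge1$ independent copies $\mathbf Z^1,\dots,\mathbf Z^N$ of $\mathbf Z$, independent of $\mathbf Z$. The *record* of coefficient $j$ is $T_j=(Z_j^1,\dots,Z_j^N)$. A *rule* is a measurable map from $\mathbf T=(T_j)_{j\in J}$ to an uncertainty set $\mathcal U$. It is *symmetric* if permuting the records permutes the coordinates of $\mathcal U$ in the same way. We consider two standard guarantees at risk level $\delta$.

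- **Coverage.** $\operatorname{Prob}(\mathbf Z\in\mathcal U)\ge1-\delta$, where the probability is over the data and $\mathbf Z$.
- **Safety.** With probability at least $1-\delta$ over the data, $\operatorname{Prob}(\mathbf x'\mathbf Z\le\beta(\mathbf x,\mathcal U)\mid\mathbf T)\ge1-\delta$ for all $\mathbf x\in\mathbb R^n$.

The probability bound of Zhang & Gupta (2023) and the sets of Hong et al. (2021) rest on covering the scenario. Safety is the requirement of Bertsimas et al. (2018).

To measure dependence, put

$$\alpha_{ij}=\sup_{s,t}\big|\operatorname{Prob}(Z_i\le s,Z_j\le t)-\operatorname{Prob}(Z_i\le s)\operatorname{Prob}(Z_j\le t)\big|.$$

Let $\mathcal D(\alpha)$ be the class of laws on $[0,1]^n$ with $n^{-2}\sum_{i,j}\alpha_{ij}\le\alpha$. We always assume $\alpha\ge1/n$, so $\mathcal D(\alpha)$ contains every product law.

### 1.2. Common uncertainty sets and earlier optimality results

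Interval, budget and ellipsoidal sets are placed around a nominal point (Bertsimas & Sim, 2004; Ben-Tal et al., 2009). Multi-band sets (Büsing & D'Andreagiovanni, 2013) and order statistic sets restrict how many coefficients take each level. Data-driven constructions include those of Bertsimas et al. (2018) and Fairbrother et al. (2026).

The closest optimality results fix the dimension and let $N\to\infty$. Van Parys et al. (2021) prove that a relative entropy ball is then least conservative under an exponential guarantee, and Gupta (2019) finds near-optimal Bayesian ambiguity sets. Uniform estimation bounds for product laws use sample sizes at least linear in $n$ (Guo et al., 2021; Holzman et al., 2026). For many coefficients and few observations, Gupta & Rusmevichientong (2021) and Gupta & Kallus (2022) obtain policies that are best within given classes.

Several ingredients below come from empirical Bayes statistics (Robbins, 1956). Ignatiadis & Wager (2022) optimize over all priors that fit the data. Ignatiadis et al. (2023) estimate posterior means from a held-out replicate. Tian et al. (2017) use polynomial approximation to bound what $N$ observations leave undetermined about a population of coins.

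### 1.3. The trade-off between the objective value and constraint feasibility

A guarantee must hold for all marginals, whereas conservativeness is measured on particular ones. We measure it in the *population model*. A population $G$ is any probability measure on the distributions on $[0,1]$. The marginals $F_1,\dots,F_n$ are drawn independently from $G$, and given them, the coefficients are independent.

A rule tailored to one known decision can simply estimate the cost of that decision. We compare sets designed without knowledge of the program. Accordingly, $\sigma$ is uniformly random and independent of everything else. When two symmetric rules are compared, every fixed $\sigma$ gives the same result in distribution.

We write $A_n\le B_n+o_P(n)$ when $(A_n-B_n)_+/n\to0$ in probability.

### 1.4. Our contribution

Our results are as follows. In the asymptotic statements $N$ is fixed and $\delta\to0$.

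1. For each guarantee we construct a *pooled order statistic set*. It is valid on $\mathcal D(\alpha)$ for every $n$, and its robust counterpart is a linear program.
2. If $\alpha/\delta\to0$, this set is optimal up to $o_P(n)$ in the population model, for every population and every randomly matched program. The competing rule is arbitrary and need only be valid under independence.
3. For coverage, one extra observation asymptotically replaces knowledge of the population. A single order statistic set then suffices, and we bound its gap for finite $n$.
4. If $\alpha/\delta\to\infty$, no rule valid on $\mathcal D(\alpha)$ improves asymptotically on the interval set.
5. For safety and populations with finitely many nondegenerate marginals, the limiting excess protection per coefficient decays exponentially in $N$. For balls around the sample means that contain $\boldsymbol\mu$, it is at least of order $N^{-1/2}$.

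Section 2 presents the set and its optimality. Section 3 treats two special cases. Section 4 studies dependence and compares the set with existing ones, and Section 5 concludes. Proofs are in the appendices.

## 2. The pooled order statistic uncertainty set

### 2.1. Motivation: coefficients with similar records

Partition $J$ into groups $B$, and let $z^B_{(1)}\le\dots\le z^B_{(|B|)}$ be the sorted entries of $\mathbf z$ in $B$. Given sequences $\underline q_i^B\le\overline q_i^B$, both nondecreasing in $i$, we call

$$\operatorname{conv}\big\{\mathbf z:\ \underline q_i^B\le z^B_{(i)}\le\overline q_i^B\ \text{ for all }B,i\big\}\tag{2}$$

an *order statistic set*. It is the convex hull of the two-sided set of Zhang & Gupta (2023), applied to each group with a common marginal. Its protection function is one assignment problem per group, with weights $\max\{x_j\underline q_i^B,\ x_j\overline q_i^B\}$.

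The difficulty is to choose the quantiles. If they are estimated separately from each record, no coefficient may exceed its largest observation. For independent continuous marginals, the coverage is then at most $(N/(N+1))^n$.

We therefore pool the records. Define the *target* of coefficient $j$ to be $Z_j$ for coverage and $\mu_j$ for safety. Under a population $G$, a record has law $\pi_G=\int F^{\otimes N}\,dG(F)$. The pair (record, target) has law

$$\gamma_G=\int F^{\otimes N}\otimes R_F\,dG(F),$$

where $R_F=F$ for coverage, and $R_F$ is the point mass at the mean of $F$ for safety.

Among many coefficients with records near $t$, the targets have approximately the histogram $\gamma_G(\cdot\mid t)$. The data do not reveal which coefficient receives which value, and (2) describes exactly this uncertainty.

The data also reveal only $\pi_G$, and not $G$. For example, when $N=1$, fair coins cannot be distinguished from an equal mixture of the constants 0 and 1. We must therefore allow every law in

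$$\Gamma(G)=\{\gamma_H:\ \pi_H=\pi_G\}.$$

### 2.2. Robust model with the pooled order statistic set

Fix an integer $k\ge1$ and let $Q=\{1/k,2/k,\dots,1\}$. To *round* $z\in[0,1]$ is to replace it by the smallest point of $Q$ that is at least $z$. Let $s_j\in Q^N$ be the rounded record of $j$, and put $J_s=\{j:s_j=s\}$.

Let $\mathcal F_k$ be the set of distributions on $Q$ whose masses are multiples of $k^{-2}$. For $F\in\mathcal F_k$, put $p_F(s,q)=F^{\otimes N}(s)\,\overline R_F(q)$, where $\overline R_F$ is the image of $R_F$ under rounding. Set

$$\rho=\frac{N+3}{k}+2k^{N+1}\sqrt{\frac{(N+1)\alpha}{\delta}}.\tag{3}$$

Let $\mathcal A$ consist of the vectors with entries $z_j=\sum_{q\in Q}q\,\eta_{jq}$, where $\eta\ge0$ and $w\ge0$ satisfy

$$\sum_{q\in Q}\eta_{jq}=1\quad\forall j\in J,\qquad\sum_{F\in\mathcal F_k}w_F=1,\tag{4a}$$

$$\sum_{s\in Q^N}\sum_{q\in Q}\Big|\frac1n\sum_{j\in J_s}\eta_{jq}-\sum_{F\in\mathcal F_k}w_F\,p_F(s,q)\Big|\le\rho.\tag{4b}$$

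Thus $\eta$ assigns levels to coefficients, and the resulting histogram must fit some population $w$. The *pooled order statistic set* is

$$\mathcal U^P=\mathcal A+\{\mathbf e:\|\mathbf e\|_1\le n\rho\}.$$

If $\mathcal A$ is empty, we put $\mathcal U^P=[0,1]^n$.

**Proposition 2.1.** *The polytope $\mathcal A$ is a union of order statistic sets whose groups are the nonempty sets $J_s$.*

**Theorem 2.2.** *If $\mathcal A\ne\emptyset$, then $\beta(\mathbf x,\mathcal U^P)$ is the optimal value of*

$$\begin{aligned}
\min_{\theta,\phi,\lambda,\kappa}\quad&\sum_{j\in J}\theta_j+n\lambda+n\rho\,(\kappa+\|\mathbf x\|_\infty)\\
\text{s.t.}\quad&\theta_j+\phi_{s_jq}\ge q\,x_j&&\forall j\in J,\ q\in Q,\\
&\lambda\ge\sum_{s,q}p_F(s,q)\,\phi_{sq}&&\forall F\in\mathcal F_k,\\
&-\kappa\le\phi_{sq}\le\kappa&&\forall s\in Q^N,\ q\in Q.
\end{aligned}\tag{5}$$

A robust linear program with this set therefore remains a linear program. It gains $O(nk+k^{N+1}+(k^2+1)^k)$ constraints.

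**Theorem 2.3.** *For all $n,N,k$ and $\delta\in(0,1)$, the set $\mathcal U^P$ gives the guarantee for which it was built, at risk level $\delta$, for every law in $\mathcal D(\alpha)$.*

### 2.3. Optimality

We consider sequences of parameters with

$$\delta_n\to0,\qquad\alpha_n/\delta_n\to0,\qquad k_n\to\infty,\qquad\rho_n\to0.\tag{6}$$

Given the first two conditions, the others hold whenever $k_n\to\infty$ slowly enough. One can then also keep (5) to $O(n^2)$ constraints.

**Theorem 2.4.** *Fix $N$, one of the two guarantees, and a population $G$. Assume (6). Let $\mathcal U_n$ be any rules that give this guarantee for all product laws, at risk levels tending to zero. The following hold in the population model.*

*(a) For every sequence of programs, with $\sigma$ uniformly random,*

$$v_\sigma(\mathcal U^P)\le v_\sigma(\mathcal U_n)+o_P(n).$$

*(b) If the rules are symmetric and the marginals drawn from $G$ are supported in one finite set, then*

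$$\max_{\mathbf z\in\mathcal U^P}\ \min_{\mathbf u\in\mathcal U_n}\|\mathbf z-\mathbf u\|_1=o_P(n).$$

The set $\mathcal U^P$ depends on neither $G$ nor the program. The competitor may be designed for $G$, provided it keeps its guarantee. Part (b) compares the protection functions uniformly on $[-1,1]^n$, so it also applies to integer programs and to any matching $\sigma$.

The proof has two steps. First, a valid rule must nearly contain the targets under every population that could have produced the data. Second, the worst scenario for a randomly matched program is randomly arranged within groups, so it resembles a vector of such targets or an average of them.

## 3. Special cases

We now compare with rules that know the population. Such a rule need only give its guarantee *on average over $G$*, meaning that the probability over the data includes the draw of the marginals.

### 3.1. Special case: one extra observation

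Consider coverage, and suppose that a further independent copy $\mathbf Y$ of $\mathbf Z$ is available. Partition $J$ into $M$ groups by any method that uses only $\mathbf T$. Let $\mathcal U^H$ be the set (2) with

$$\underline q_i^B=Y^B_{(i-d_B)},\qquad\overline q_i^B=Y^B_{(i+d_B)}.$$

Here $Y^B_{(i)}=0$ for $i<1$, and $Y^B_{(i)}=1$ for $i>|B|$.

**Proposition 3.1.** *With $d_B=\lceil\sqrt{2|B|\ln(4n/\delta)}\rceil$, the set $\mathcal U^H$ has coverage at least $1-\delta$ for every product law. With $d_B=\lceil8n(\alpha/\delta)^{1/3}\rceil$, it has this coverage for every law in $\mathcal D(\alpha)$.*

Let $W$ denote the 1-Wasserstein distance for the $\ell_1$ metric. Put $\nu_j=\gamma_G(\cdot\mid T_j)$, and let $\overline\nu_B$ be the average of $\nu_j$ over $B$. The heterogeneity left within groups is

$$h=\sum_B\sum_{j\in B}W(\nu_j,\overline\nu_B).$$

**Theorem 3.2.** *In the population model, let $\mathcal U$ be any set determined by $\mathbf T$ and $G$, and let $p=\operatorname{Prob}(\mathbf Z\in\mathcal U\mid\mathbf T)$. For every $n$ and every program, with $\sigma$ uniformly random,*

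$$\mathbb E\big[\big(v_\sigma(\mathcal U^H)-v_\sigma(\mathcal U)\big)_+\ \big|\ \mathbf T\big]\le h+2\sum_Bd_B+2\sqrt{Mn}+\sqrt{\frac n2\ln\frac1p}.\tag{7}$$

*If the groups are the sets $J_s$ and $k_n\to\infty$, then $h=o_P(n)$ for every fixed $G$ and $N$. If the marginals are supported in one set of $K$ points and coefficients are grouped by their sorted records, then $h=0$ and $M\le\binom{N+K-1}{N}$.*

Suppose that $\mathcal U$ has coverage $1-\delta'$ on average over $G$. Then $p\ge1/2$ with probability at least $1-2\delta'$.

- For finite support and the first choice of $d_B$, the bound on this event is $O(\sqrt{Mn\ln(4n/\delta)})$.
- For arbitrary marginals, it is $o_P(n)$ on this event under either choice, provided $\alpha_n/\delta_n\to0$ and $k_n\to\infty$ slowly enough.

The last term of (7) also shows that a competitor gains nothing at order $n$ by lowering its conditional coverage to $e^{-o(n)}$.

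### 3.2. Special case: finitely many values

Without the extra observation, the cost of not knowing the population is bounded by

$$D(G)=\sup_{\gamma\in\Gamma(G)}\int W\big(\gamma_G(\cdot\mid t),\gamma(\cdot\mid t)\big)\,d\pi_G(t).$$

**Theorem 3.3.** *Fix $N$, a guarantee and $G$, and assume (6). Let $\mathcal U_n$ give this guarantee on average over $G$, at risk levels tending to zero. In the population model, for every sequence of randomly matched programs,*

$$v_\sigma(\mathcal U^P)\le v_\sigma(\mathcal U_n)+nD(G)+o_P(n).$$

*If the marginals are supported in one set of $K\ge2$ points, then*

$$D(G)\le2^{-N-1}\binom{2N+K+1}{K-1}\ \text{ for coverage},\qquad D(G)\le\frac{C_K}{N}\ \text{ for safety},$$

*where $C_K$ depends only on $K$.*

A portfolio example shows that some such term is needed. Let $f=0$ and $X=\{\mathbf x\in[0,1]^n:\sum_jx_j=n/2\}$. Let each loss be the constant 0 or the constant 1, with equal probability. A rule that knows this uses $\{\mathbf Z^1\}$ and obtains the value $o_P(n)$.

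When $N=1$, a rule that is safe for all product laws must allow for fair coins. By (D.1) below, its value is at least $n/4-\sqrt n$ with probability tending to one. When $N=2$, agreement between the two observations identifies the population. Then $D(G)=0$, and $\mathcal U^P$ attains $o_P(n)$.

## 4. Further analysis of the pooled order statistic set

### 4.1. The effect of dependence

The next result shows that the threshold for the dependence bound $\alpha$ lies at the scale of the risk level.

**Theorem 4.1.** *Fix $N$. Let $\delta_n\to0$ and $\alpha_n/\delta_n\to\infty$. Suppose that $\mathcal U_n$ gives either guarantee at risk level $\delta_n$ for all laws in $\mathcal D(\alpha_n)$. For data from any sequence of product laws, and any programs and permutations chosen independently of the data,*

$$\operatorname{Prob}\big(v_\sigma(\mathcal U_n)\ge v_\sigma([0,1]^n)\big)\to1.$$

The interval set $[0,1]^n$ is always valid, so it is asymptotically optimal in this regime. The loss comes from having to guard against dependence, even when none is present.

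### 4.2. Comparison with sets around the sample means

Call a set *centered* if it is closed under replacing any coordinates $z_j$ by their sample means $\overline Z_j$. Boxes, budget sets and axis-parallel ellipsoids around the sample means are centered. So is the set of mean vectors satisfying $\sum_jd(F_j,\widehat F_j)\le r$, where $d$ is any divergence from the empirical marginals $\widehat F_j$.

If $\mathcal U$ includes a centered set that contains $\boldsymbol\mu$, then it contains the vector with entries $\max\{\mu_j,\overline Z_j\}$. Hence

$$\beta(\mathbf x,\mathcal U)-\mathbf x'\boldsymbol\mu\ge\sum_jx_j(\overline Z_j-\mu_j)_+\qquad\forall\mathbf x\ge\mathbf 0.$$

For $\mathbf x=\mathbf 1$, the right side divided by $n$ converges to $\mathbb E(\overline Z_1-\mu_1)_+$. By the central limit theorem this is of order $N^{-1/2}$, unless almost all marginals are degenerate.

**Proposition 4.2.** *Let $G$ be supported on $L$ distinct distributions. Let $a<1$ be the largest affinity $\int\sqrt{dF\,dF'}$ between two of them, with $a=0$ if $L=1$. Fix $N\ge2L$ and assume (6). In the population model, the safety version of $\mathcal U^P$ satisfies*

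$$\max_{\mathbf z\in\mathcal U^P}\|\mathbf z-\boldsymbol\mu\|_1\le(L-1)\,a^N\,n+o_P(n).$$

In particular, if the marginals happen to be identical, two observations make the excess protection $o_P(n)$ uniformly on $[-1,1]^n$. The rule is not told that they are identical.

## 5. Conclusion

With a fixed number of observations and many coefficients, there is an asymptotically least conservative uncertainty set in the population model. It is built from order statistic sets when the dependence bound is small relative to the risk level. It is the interval set when that bound is large. This gives a precise counterpart to the experimental findings of Zhang & Gupta (2023), with quantiles pooled across similar records.

The results have limits. Theorem 2.4 gives no convergence rate, and formulation (5) grows exponentially with $N$ and $k$. The set $\mathcal U^H$ is the simpler construction and has a finite-sample bound. We have not treated ratios $\alpha/\delta$ of constant order, or methods that use the program when processing the data.

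## Appendix A. Proofs of Proposition 2.1 and Theorem 2.2

Constraint (4b) involves $\eta$ only through the column sums $m_{sq}=\sum_{j\in J_s}\eta_{jq}$. Fix feasible column sums and a group $B=J_s$ of size $b$. Let $\chi$ be the quantile function of the distribution $(m_{sq}/b)_q$, and put $q_i=b\int_{(i-1)/b}^{i/b}\chi$.

With these column sums, $\sum_{j\in B}\sum_qx_jq\,\eta_{jq}$ is maximized by the monotone coupling. The maximum is $\sum_ix^B_{(i)}q_i$. By the rearrangement inequality, this is the support function of the convex hull of the permutations of $(q_i)$. The part of $\mathcal A$ with these column sums is therefore the set (2) with $\underline q_i^B=\overline q_i^B=q_i$. This proves Proposition 2.1.

For Theorem 2.2, write (4b) as $m_{sq}=n\sum_Fw_Fp_F(s,q)+e_{sq}$ with $\|e\|_1\le n\rho$. Attach multipliers $\phi_{sq}$ to these equations. The problem is feasible and bounded, so linear programming duality gives

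$$\beta(\mathbf x,\mathcal A)=\min_\phi\Big\{\sum_j\max_q(qx_j-\phi_{s_jq})+n\max_F\sum_{s,q}p_F(s,q)\phi_{sq}+n\rho\|\phi\|_\infty\Big\}.$$

The $\ell_1$ ball in the definition of $\mathcal U^P$ adds $n\rho\|\mathbf x\|_\infty$. This is (5). □

## Appendix B. Proof of Theorem 2.3

Round each mass of the law of the rounded $Z_j$ up or down to a multiple of $k^{-2}$, keeping the total equal to one. This gives $\widetilde F_j\in\mathcal F_k$ within $\ell_1$ distance $1/k$ of that law. Let $w$ be the empirical distribution of $\widetilde F_1,\dots,\widetilde F_n$.

For coverage, let $q_j$ be the rounded value of $Z_j$. For safety, let it be the rounded mean of $\widetilde F_j$. In both cases $q_j$ is within $3/k$ of the target. Moreover, the law of $(s_j,q_j)$ is within $\ell_1$ distance $(N+1)/k$ of $p_{\widetilde F_j}$.

Put $\eta_{jq}=\mathbb 1\{q_j=q\}$ and $S_{sq}=n^{-1}\sum_j\mathbb 1\{s_j=s,\,q_j=q\}$. Interval indicators of $Z_i$ and $Z_j$ have covariance at most $4\alpha_{ij}$ in absolute value. Up to a deterministic factor in $\{0,1\}$, each summand of $S_{sq}$ is a product of at most $N+1$ interval indicators taken from independent copies of $\mathbf Z$.

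For numbers in $[0,1]$ we have $|\prod a_l-\prod b_l|\le\sum|a_l-b_l|$. It follows that $\operatorname{Var}S_{sq}\le4(N+1)\alpha$. By Minkowski's and Markov's inequalities, with probability at least $1-\delta$,

$$\sum_{s,q}|S_{sq}-\mathbb ES_{sq}|\le2k^{N+1}\sqrt{(N+1)\alpha/\delta}.$$

On this event (4) holds, so the target vector is within $\ell_1$ distance $3n/k$ of $\mathcal A$. This proves coverage.

For safety, the event depends only on the data. On it,

$$\beta(\mathbf x,\mathcal U^P)\ge\mathbf x'\boldsymbol\mu+n\sqrt{\alpha/\delta}\,\|\mathbf x\|_\infty\qquad\forall\mathbf x.$$

Writing $Z_j=\int_0^1\mathbb 1\{Z_j>u\}\,du$ shows that $|\operatorname{Cov}(Z_i,Z_j)|\le\alpha_{ij}$. Hence $\operatorname{Var}(\mathbf x'\mathbf Z)\le n^2\alpha\|\mathbf x\|_\infty^2$, and Chebyshev's inequality completes the proof. □

## Appendix C. A comparison lemma

For laws on $[0,1]$, we have $W(\nu,\lambda)=\int_0^1|\nu[0,u]-\lambda[0,u]|\,du$. We use two consequences.

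**(W1)** For $b$ independent variables in $[0,1]$, the expected distance between their empirical law and their average law is at most $1/(2\sqrt b)$. Indeed, the empirical distribution function has variance at most $1/(4b)$ at every point.

**(W2)** Let $\gamma$ be a law on $[0,1]^N\times[0,1]$ with first marginal $\pi$. For a finite partition $\mathcal C$ of $[0,1]^N$, let $C(t)$ be the cell containing $t$. Then

$$e(\gamma,\mathcal C):=\int W\big(\gamma(\cdot\mid t),\gamma(\cdot\mid C(t))\big)\,d\pi(t)\to0$$

as the largest cell diameter tends to zero. To see this, note that averaging over cells is a contraction on $L^1(\pi)$ and converges for continuous functions. It therefore converges for every integrable function. Apply this to $t\mapsto\gamma([0,u]\mid t)$ and integrate over $u$. Conditional laws on null cells are chosen arbitrarily.

Write $\operatorname{dist}$ for $\ell_1$ distance, and define

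$$g_\sigma(\mathbf z)=\min_{\mathbf x\in X}\Big\{f(\mathbf x)+\sum_jx_{\sigma(j)}z_j\Big\}.$$

This function is 1-Lipschitz in $\ell_1$. The minimax theorem gives, for every nonempty compact convex set $\mathcal U$,

$$v_\sigma(\mathcal U)=\max_{\mathbf z\in\mathcal U}g_\sigma(\mathbf z).\tag{C.1}$$

**Lemma C.1.** *Fix an uncertainty set $\mathcal U$, a partition of $J$ into $M$ groups, a number $r\ge0$, and laws $\nu_j$ and $\lambda_B$ on $[0,1]$. Let $\boldsymbol\Theta$ have independent coordinates $\Theta_j\sim\nu_j$. Let $\mathcal V$ be the set of mean vectors of laws $\eta_1,\dots,\eta_n$ on $[0,1]$ whose group averages satisfy $\sum_B|B|\,W(\overline\eta_B,\lambda_B)\le r$. Put*

$$b=r+\sum_B\sum_{j\in B}W(\nu_j,\lambda_B),\qquad\Delta=\mathbb E\operatorname{dist}(\boldsymbol\Theta,\mathcal U)+\tfrac32\sqrt{Mn}.$$

*Then $\mathbb E_\sigma\big(v_\sigma(\mathcal V)-v_\sigma(\mathcal U)-b\big)_+\le\Delta$. If $\mathcal U$ is invariant under permutations within groups, then $\operatorname{dist}(\mathbf z,\mathcal U)\le b+\Delta$ for all $\mathbf z\in\mathcal V$.*

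*Proof.* The set $\mathcal V$ is nonempty, compact, convex, and invariant under permutations within groups. Let $\tau$ be a uniformly random such permutation. Put $\psi(\mathbf z)=(\operatorname{dist}(\mathbf z,\mathcal U)-b)_+$, which is a convex function. We first show that

$$\mathbb E_\tau\,\psi(\mathbf z\circ\tau)\le\Delta\qquad\forall\mathbf z\in\mathcal V.\tag{C.2}$$

Let $\mathbf S$ have independent coordinates $S_j\sim\eta_j$, so that $\mathbb E\mathbf S=\mathbf z$. By Jensen's inequality it suffices to bound $\mathbb E\psi(\mathbf S\circ\tau)$, with $\tau$ independent of $\mathbf S$.

Independently of $\mathbf S$, and independently over $j$, couple $\Theta_j$ optimally with $\Theta'_j\sim\lambda_B$, where $B$ is the group of $j$. Choose $\tau$ so that $\mathbf S\circ\tau$ is ordered like $\boldsymbol\Theta'$ in every group. Break ties in $\boldsymbol\Theta'$ uniformly at random, and ties in $\mathbf S$ by index. The coordinates of $\boldsymbol\Theta'$ are i.i.d. within groups, so $\tau$ is uniform given $\mathbf S$, as required.

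Denote empirical laws by hats. Then

$$\|\mathbf S\circ\tau-\boldsymbol\Theta'\|_1=\sum_B|B|\,W(\widehat S_B,\widehat\Theta'_B)\le r+\sum_B|B|\big[W(\widehat S_B,\overline\eta_B)+W(\widehat\Theta'_B,\lambda_B)\big].$$

By (W1), the last sum has expectation at most $\sum_B\sqrt{|B|}\le\sqrt{Mn}$. Also, $\|\boldsymbol\Theta'-\boldsymbol\Theta\|_1$ has mean $b-r$ and variance at most $n/4$. The triangle inequality through $\boldsymbol\Theta'$ and $\boldsymbol\Theta$ now gives (C.2). The second assertion of the lemma follows, since in that case $\psi(\mathbf z\circ\tau)=\psi(\mathbf z)$.

For the first assertion, let $\mathbf z^\sigma$ maximize $g_\sigma$ over $\mathcal V$. By invariance and (C.1),

$$v_{\sigma\tau}(\mathcal V)=g_\sigma(\mathbf z^\sigma)=g_{\sigma\tau}(\mathbf z^\sigma\circ\tau)\le v_{\sigma\tau}(\mathcal U)+\operatorname{dist}(\mathbf z^\sigma\circ\tau,\mathcal U).$$

For independent $\sigma$ and $\tau$, the product $\sigma\tau$ is uniform. Taking expectations and using (C.2) completes the proof. □

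## Appendix D. Proof of Theorem 2.4

**Step 1: the competitor nearly contains every consistent target.** Let $\delta'_n<1/2$ be the competitor's risk level. Under any product law, the target vector $\boldsymbol\Theta$ satisfies

$$\operatorname{Prob}\big(\operatorname{dist}(\boldsymbol\Theta,\mathcal U_n)>\sqrt n\big)\le\delta'_n.\tag{D.1}$$

This is immediate for coverage. For safety, Chebyshev's inequality gives $\operatorname{Prob}(\mathbf x'\mathbf Z<\mathbf x'\boldsymbol\mu-\|\mathbf x\|_2)\le1/4$. A safe set therefore has $\beta(\mathbf x,\mathcal U_n)\ge\mathbf x'\boldsymbol\mu-\|\mathbf x\|_2$ for all $\mathbf x$. By separation, $\boldsymbol\mu$ is within Euclidean distance 1 of the set, which gives (D.1).

Fix $\gamma=\gamma_H\in\Gamma(G)$. Given $\mathbf T$, draw $\Theta_j\sim\gamma(\cdot\mid T_j)$ independently. Since $\pi_H=\pi_G$, the pair $(\mathbf T,\boldsymbol\Theta)$ has the law of records and targets under $H$. Averaging (D.1) over the marginals shows that it holds for this pair.

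Let $u$ be the conditional probability, given $\mathbf T$, of the event in (D.1). Then $u\to0$ in probability. When $u<1$, the whole unit cube is within distance $n+\sqrt n$ of $\mathcal U_n$. Thus, with probability tending to one,

$$\mathbb E[\operatorname{dist}(\boldsymbol\Theta,\mathcal U_n)\mid\mathbf T]\le\sqrt n+nu=o_P(n).\tag{D.2}$$

**Step 2: feasible assignments approach $\Gamma(G)$.** By Appendix B, $\mathcal A$ is nonempty with probability tending to one. Let $(\eta,w)$ satisfy (4). Regard $\eta_j$ as a law on $Q$ and $w$ as a population. Let $\xi_\eta$ be the law obtained by choosing $j$ uniformly and pairing $T_j$ with a draw from $\eta_j$. Rounding and (4b) give

$$W(\xi_\eta,\gamma_w)\le(N+1)(1/k_n+\rho_n)\to0.$$

The first marginal of $\xi_\eta$ is the empirical law of the records, which converges to $\pi_G$. Hence $W(\pi_w,\pi_G)\to0$ in probability, uniformly over feasible $(\eta,w)$.

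The space of populations is weakly compact, and $H\mapsto\gamma_H$ is continuous. It follows that $\Gamma(G)$ is compact, and that $\pi_{H_i}\to\pi_G$ implies $W(\gamma_{H_i},\Gamma(G))\to0$. Therefore

$$\sup_\eta W(\xi_\eta,\Gamma(G))\to0\quad\text{in probability}.\tag{D.3}$$

**Step 3: a finite cover.** Fix $\epsilon>0$. For each $\gamma\in\Gamma(G)$, use (W2) to choose a partition $\mathcal C_\gamma$ into boxes with $e(\gamma,\mathcal C_\gamma)<\epsilon$. Choose the cutting hyperplanes to be $\pi_G$-null. For a law $\xi$ on $[0,1]^{N+1}$, define

$$\Psi_\gamma(\xi)=\sum_{C\in\mathcal C_\gamma}\int_0^1\big|\xi(C\times[0,u])-\xi(C\times[0,1])\,\gamma([0,u]\mid C)\big|\,du.$$

We have $\Psi_\gamma(\gamma)=0$. By the portmanteau theorem and dominated convergence, $\Psi_\gamma$ is continuous at $\gamma$. So $\Psi_\gamma<\epsilon$ on an open neighborhood of $\gamma$.

Finitely many of these neighborhoods, centered at $\gamma_1,\dots,\gamma_m$, cover $\Gamma(G)$. By (D.3), with probability tending to one they contain every feasible $\xi_\eta$.

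For each $l\le m$, let $\mathcal V_l$ be the set of Lemma C.1 with

$$B=\{j:T_j\in C\},\qquad\lambda_B=\gamma_l(\cdot\mid C),\qquad r=\epsilon n,$$

where $C$ ranges over the occupied cells of $\mathcal C_{\gamma_l}$. Since $n\Psi_{\gamma_l}(\xi_\eta)=\sum_B|B|\,W(\overline\eta_B,\lambda_B)$, we obtain $\mathcal A\subseteq\bigcup_l\mathcal V_l$. By (C.1),

$$v_\sigma(\mathcal U^P)\le\max_{l\le m}v_\sigma(\mathcal V_l)+n\rho_n.$$

**Step 4: comparison.** Apply Lemma C.1 conditionally on $\mathbf T$, with $\nu_j=\gamma_l(\cdot\mid T_j)$. By the law of large numbers, $b\le2\epsilon n$ with probability tending to one. The number of groups is bounded, so (D.2) gives $\Delta=o_P(n)$. Markov's inequality yields

$$v_\sigma(\mathcal V_l)\le v_\sigma(\mathcal U_n)+2\epsilon n+o_P(n).$$

The number $m$ does not depend on $n$, and $\epsilon$ is arbitrary. This proves (a).

For (b), choose the partitions fine enough to separate the finitely many possible records. Each group then consists of identical records, so a symmetric rule is invariant under permutations within groups. The second assertion of Lemma C.1 puts every $\mathcal V_l$ within distance $2\epsilon n+o_P(n)$ of $\mathcal U_n$. The same then holds for $\mathcal U^P$. □

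## Appendix E. Proofs of Proposition 3.1 and Theorem 3.2

**Proposition 3.1.** Condition on $\mathbf T$, which fixes the groups. We have $\mathbf Z\in\mathcal U^H$ whenever

$$\Big|\sum_{j\in B}\big(\mathbb 1\{Z_j\le u\}-\mathbb 1\{Y_j\le u\}\big)\Big|\le d_B\qquad\forall B,u.\tag{E.1}$$

For a product law, condition also on the unordered pairs $\{Y_j,Z_j\}$. Each sum in (E.1) is then a sum of at most $|B|$ independent fair signs. At most $2n$ pairs $(B,u)$ need to be checked. By Hoeffding's inequality, each fails with probability at most $2e^{-d_B^2/(2|B|)}\le\delta/(2n)$.

For a law in $\mathcal D(\alpha)$, assume $\alpha\le\delta$, since otherwise (E.1) is trivial. Put $m=\lceil(\delta/\alpha)^{1/3}\rceil$. In each group take the quantiles of the average marginal at levels $1/m,\dots,(m-1)/m$. Consider the counts of observations weakly and strictly below them, for both $\mathbf Y$ and $\mathbf Z$.

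The variances of all these counts sum to at most $4mn^2\alpha$. With probability at least $1-\delta$, every count is therefore within $2n\sqrt{m\alpha/\delta}$ of its mean. By monotonicity, the deviation at any other threshold is at most $n/m$ larger. The left side of (E.1) is then at most

$$4n\sqrt{m\alpha/\delta}+2n/m\le8n(\alpha/\delta)^{1/3}.\qquad\square$$

**Theorem 3.2.** Suppose that $\mathbf z$ satisfies the order statistic bounds defining $\mathcal U^H$. Telescoping gives

$$\sum_i\big|z^B_{(i)}-Y^B_{(i)}\big|\le\sum_i\big(Y^B_{(i+d_B)}-Y^B_{(i-d_B)}\big)\le2d_B.$$

Thus $\mathcal U^H$ is contained in the convex set $\mathcal V$ of Lemma C.1 with $\lambda_B=\overline\nu_B$ and

$$r=2\sum_Bd_B+\sum_B|B|\,W(\widehat Y_B,\overline\nu_B).$$

Given $\mathbf T$, each of $\mathbf Y$ and $\mathbf Z$ has law $\bigotimes_j\nu_j$. By (W1), $\mathbb E[r\mid\mathbf T]\le2\sum_Bd_B+\frac12\sqrt{Mn}$.

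Let $t=\mathbb E[\operatorname{dist}(\mathbf Z,\mathcal U)\mid\mathbf T]$. Changing one coordinate changes the distance by at most one. The bounded differences inequality (McDiarmid, 1989) therefore gives $p\le e^{-2t^2/n}$. Apply Lemma C.1 given $(\mathbf T,\mathbf Y)$, with $b=r+h$, and average over $\mathbf Y$. This proves (7).

For any law $\lambda$, convexity and the triangle inequality give

$$\sum_{j\in B}W(\nu_j,\overline\nu_B)\le2\sum_{j\in B}W(\nu_j,\lambda).$$

For the partition $\mathcal C$ induced by rounding, it follows that $\mathbb Eh\le2n\,e(\gamma_G,\mathcal C)$. This is $o(n)$ by (W2). For finite support, $\gamma_G(\cdot\mid t)$ depends only on the sorted record, so $h=0$. There are $\binom{N+K-1}{N}$ possible sorted records. □

## Appendix F. Proof of Theorem 3.3

Repeat Appendix D, but use $\nu_j=\gamma_G(\cdot\mid T_j)$ for every $l$ in Step 4. For this choice, (D.2) needs only the guarantee on average over $G$. By the triangle inequality and the law of large numbers, $b\le(D(G)+2\epsilon)n$ with probability tending to one. This proves the first claim.

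Now suppose that the marginals are supported in a set of $K$ points, and let $\pi_H=\pi_G$. The marginals drawn from $H$ are supported in the same set. Every polynomial of degree at most $N$ in the masses of $F$ has the same integral under $G$ and $H$.

By Kantorovich–Rubinstein duality, there are 1-Lipschitz functions $\phi_t$ such that

$$\int W\big(\gamma_G(\cdot\mid t),\gamma_H(\cdot\mid t)\big)\,d\pi_G=\int\Phi\,d(G-H),\qquad\Phi(F)=\mathbb E_F\,\phi_T(\Theta),$$

where $(T,\Theta)\sim F^{\otimes N}\otimes R_F$. We may add a constant to each $\phi_t$. Write the masses of $F$ as $y_1^2,\dots,y_K^2$, with $y$ on the unit sphere $\mathbb S\subset\mathbb R^K$.

**Coverage.** Normalize so that $|\phi_t|\le1/2$. Then $\Phi$ is a homogeneous polynomial in $y$ of degree $m=2N+2$. It is even in each variable, and $|\Phi(\zeta)|\le\frac12\|\zeta\|_2^m$ for all $\zeta\in\mathbb C^K$.

Put $c=\binom{m+K-1}{K-1}$. Give polynomials the inner product in which monomials are orthogonal and $\|y^{\mathbf a}\|^2=a_1!\cdots a_K!$. We use the following standard facts (Axler et al., 2001, Chapter 5). There is a unique decomposition $\Phi=P+\|y\|_2^2\,R$, with $P$ harmonic and homogeneous of degree $m$, and $R$ homogeneous of degree $m-2$. The two terms are orthogonal. With normalized surface measure,

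$$\|P\|^2=K(K+2)\cdots(K+2m-2)\int_{\mathbb S}P^2,\qquad\max_{\mathbb S}P^2\le c\int_{\mathbb S}P^2.$$

For a standard complex Gaussian vector $\zeta$,

$$\|P\|^2\le\|\Phi\|^2=\mathbb E|\Phi(\zeta)|^2\le\tfrac14\,\mathbb E\|\zeta\|_2^{2m}=\tfrac14\,m!\,c.$$

Since $K(K+2)\cdots(K+2m-2)\ge2^mm!$, we obtain $\max_{\mathbb S}|P|\le2^{-N-2}c$.

By uniqueness, $R$ is even in each variable. It is therefore a polynomial of degree $N$ in the masses, and its integral against $G-H$ vanishes. Hence $\int\Phi\,d(G-H)\le2^{-N-1}c$, as claimed.

**Safety.** Normalize so that $\phi_t$ vanishes at the sample mean of $t$. Then $\mathbb E_F\,\phi_T(\mu)^2\le1/(4N)$, where $\mu$ is the mean of $F$.

Move $y$ along a great circle at unit speed. Where no coordinate vanishes, the score of one observation takes the values $2\dot y_i/y_i$. It has mean zero and variance 4. By Cauchy–Schwarz, $|\dot\mu|\le1$, and almost everywhere

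$$|\dot\Phi|\le|\dot\mu|+\sqrt{1/(4N)}\,\sqrt{4N}\le2.$$

By continuity, $\Phi$ is 2-Lipschitz for the geodesic distance.

Jackson's theorem on the sphere (Newman & Shapiro, 1964) states that a 1-Lipschitz function on $\mathbb S$ is uniformly within $C'_K/m$ of a polynomial of degree at most $m$. Take $m=2N$ and average the polynomial over sign changes of $y$. This gives a polynomial of degree at most $N$ in the masses that is within $C'_K/N$ of $\Phi$. Hence $\int\Phi\,d(G-H)\le2C'_K/N$. □

## Appendix G. Proof of Theorem 4.1

Put $\omega=\min\{\alpha_n/2,\sqrt{\delta_n}\}$. Then $\omega\to0$ and $\omega/\delta_n\to\infty$. Fix a product law $P$ and a point $\mathbf z\in[0,1]^n$. Let $P'$ draw $\mathbf z$ with probability $\omega$, and otherwise draw from $P$. Under $P'$ we have $\alpha_{ij}\le\omega$ for $i\ne j$, and $\alpha_{jj}\le1/4$. Thus $P'\in\mathcal D(\alpha_n)$.

With probability $(1-\omega)^N$, all observations from $P'$ come from $P$. Coverage under $P'$ therefore implies

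$$\omega(1-\omega)^N\operatorname{Prob}_P(\mathbf z\notin\mathcal U_n)\le\delta_n.$$

For safety, take $n$ so large that $\omega>\delta_n$. If $\mathbf z\notin\mathcal U_n$, a separating direction has violation probability at least $\omega$ under $P'$. The set is then not safe, so $(1-\omega)^N\operatorname{Prob}_P(\mathbf z\notin\mathcal U_n)\le\delta_n$.

In both cases $\operatorname{Prob}_P(\mathbf z\notin\mathcal U_n)\to0$, uniformly in $P$ and $\mathbf z$. Choose $\mathbf z$ to maximize $g_\sigma$ over $[0,1]^n$, and apply (C.1). □

## Appendix H. Proof of Proposition 4.2

Let $G$ give weights $w_1,\dots,w_L$ to $F^{(1)},\dots,F^{(L)}$. We first show that $\Gamma(G)=\{\gamma_G\}$. Identification from $2L$ observations is known (Vandermeulen & Scott, 2019), and we include a short argument.

Identify distributions with their distribution functions, and put $c_l(F)=\int_0^1(F(u)-F^{(l)}(u))^2\,du$. This is the expectation of a bounded function of two observations. Hence $\int\prod_lc_l\,dH$ is determined by $\pi_H$. If $\pi_H=\pi_G$, this integral vanishes, so $H$ is supported on the $F^{(l)}$. The integrals of $\prod_{i\ne l}c_i$ then determine its weights, and $H=G$.

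Let $\psi$ be a continuous function on $[0,1]^N$, and put $e(\psi)=\int|\theta-\psi(t)|\,d\gamma_G(t,\theta)$. By Jensen's inequality and (D.3), uniformly over $\mathbf z\in\mathcal A$,

$$\sum_j|z_j-\psi(T_j)|\le n\,e(\psi)+o_P(n).$$

The same bound holds for $\boldsymbol\mu$ by the law of large numbers. Therefore

$$\max_{\mathbf z\in\mathcal U^P}\|\mathbf z-\boldsymbol\mu\|_1\le2n\,e(\psi)+o_P(n).$$

This extends to bounded measurable $\psi$, because continuous functions are dense in $L^1(\pi_G)$.

Let $\psi(t)$ be the mean of the most probable marginal given the record $t$. Then $e(\psi)$ is at most the probability of selecting the wrong marginal. With $P_l=(F^{(l)})^{\otimes N}$, this probability is at most

$$\sum_{i<l}\int\min\{w_i\,dP_i,\ w_l\,dP_l\}\le a^N\sum_{i<l}\sqrt{w_iw_l}\le\frac{L-1}{2}\,a^N.\qquad\square$$
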